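# Fair, Continuous and Markov Consistent Values for Multi-Player Stochastic Games: An Impossibility Theorem with a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the gains from cooperation in an $n$-player discounted stochastic game can be divided fairly by dynamic programming. We require a value to be efficient, individually rational, anonymous, continuous in the rewards, and Markov consistent. The last axiom says that the value solves the Bellman equation of *some* normal-form solution concept. For two players, the Coco value meets all five requirements.

We prove that for three or more players no value does once the discount factor $\gamma$ reaches $3/4$. For $n=3$ and for all sufficiently large $n$, such a value exists if and only if $\gamma<n/(2(n-1))$. Such values exist for every number of players if and only if $\gamma\le 1/2$. No additivity or coalitional formula is assumed, and any four of the five axioms are compatible.

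The proof shows that continuity forces the Bellman equation to have a unique solution, and then builds a second solution from the integrality gap of a covering problem. We also determine how much lookahead a recursive value needs to escape the impossibility.

## 1 Introduction

Players who can make side payments have every reason to follow a policy that maximizes their total reward. The difficulty lies in dividing that total. For two players, the Coco value of Kalai and Kalai (2013) gives a satisfying answer. It is efficient, treats the players alike, and gives each at least what she can secure alone. Sodomka et al. (2013) showed that it extends to stochastic games as the unique solution of a Bellman equation, so it can be computed and learned one state at a time.

Chen et al. (2026) sought the same object for more players, starting from the Harsanyi–Shapley (HS) value. They found two candidates. The first, HS-S, is always well defined, but in general it does not solve the HS Bellman equation. The second, Coco-S, is defined by that equation, a property they call *Markov Consistency*. This property allows each side payment to be justified by the game at the current state. They proved that Coco-S is unique in special cases and conjectured that it always is.

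The HS value is only one way to divide the surplus of a normal-form game. If it behaves badly inside a Bellman equation, one could try the nucleolus, an egalitarian rule, or a nonlinear rule tailored to the discount factor. The underlying question is whether *any* fair rule gives a sound recursive value for more than two players.

We show that the answer depends on how patient the players are, and that it is negative at the discount factors commonly used in reinforcement learning. The reason is combinatorial. The coalitions of size $n-1$ cover the players fractionally with total weight $n/(n-1)$, whereas an actual cover needs two of them. This gap forces every fair rule to amplify some payoff perturbation by the factor $2(n-1)/n$. When discounting cannot offset the amplification, we arrange for perturbations to sustain one another across states.

### 1.1 Contributions

1. **An impossibility theorem.** For $n\ge3$ and $\gamma\ge \frac12+\frac1{2\lceil n/2\rceil}$, no value is efficient, individually rational, anonymous, continuous and Markov consistent (Theorem 3.1). The stage rule is arbitrary and may depend on $\gamma$.

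2. **The sharp threshold.** The five axioms are compatible when $\gamma<n/(2(n-1))$. This bound is exact for $n=3$ and for $n\ge5000$. For the remaining $n$ we locate the threshold within an interval of length less than $1/(2n)$, but do not determine it.

3. **Multiple solutions for every fair rule.** In the range of the impossibility, every fair rule, continuous or not, has a Bellman equation with two solutions (Theorem 3.2). In particular, the uniqueness conjecture for Coco-S is false.

4. **The lookahead that restores possibility.** Values consistent with a $k$-stage lookahead exist for all $n$ exactly when $\gamma^k\le1/2$ (Corollary 4.3).

### 1.2 Related Work

**Values of strategic games.** The HS value is due to Harsanyi (1963) and was axiomatized by Kohlberg and Neyman (2021). The closest work to ours is Chen et al. (2026), from which we take the model, Markov Consistency and its $k$-step version. Their characterization imposes axioms that force the stage rule to be HS. We leave the stage rule free.

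**Generalized Bellman equations.** Littman and Szepesvári (1996) proved uniqueness and convergence for nonexpansive backup rules. Nash-$Q$ (Hu and Wellman, 2003) and Correlated-$Q$ (Greenwald and Hall, 2003) have no such general guarantee. Zinkevich et al. (2005) showed that $Q$-values do not suffice to recover stationary equilibrium policies, and computing stationary equilibria is PPAD-hard (Daskalakis et al., 2022; Jin et al., 2022). These obstructions concern equilibria. They do not apply to values with side payments, and they already arise with two players, where Coco succeeds.

**Dynamic cooperation.** Time consistency in the sense of Petrosjan and Zaccour (2003) is achieved by scheduling payments so as to deliver a given allocation in every subgame. It does not ask that the allocation be computable from continuation values. Evdokimov (2026) studies multiplicity and uniqueness of stationary payoffs under one particular coalitional bargaining protocol.

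**Tools.** Our change of variables in Section 3.2 is in the spirit of the structure theorem of Kohlberg and Mertens (1986). Fractional covers enter much as balanced families do in the theory of the core (Shapley, 1967). The rule in Section 4.1 is the equal-surplus solution studied by Driessen and Funaki (1991).

**Organization.** Section 2 gives the model and the axioms. Section 3 proves the impossibility. Section 4 constructs values below the threshold and under weaker axioms. Appendix A proves the exact bound for large $n$.

## 2 Problem Setting and Preliminaries

Let $N=\{1,\dots,n\}$. For $z\in\mathbb R^n$ and $J\subseteq N$, write $z[J]=\sum_{i\in J}z_i$. Let $\mathbf 1_J$ be the indicator vector of $J$, let $e_i=\mathbf 1_{\{i\}}$, and let $Z=\{z\in\mathbb R^n:z[N]=0\}$.

### 2.1 Normal-Form Games and Rules

A normal-form game is a map $u:A\to\mathbb R^n$, where $A=\prod_iA_i$ is finite. It is *zero-sum* if it takes values in $Z$. Its cooperative optimum and security levels are
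$$
\operatorname{opt}(u)=\max_a u(a)[N],\qquad \operatorname{sec}_i(u)=\max_{\sigma_i}\min_{a_{-i}}u_i(\sigma_i,a_{-i}),
$$
where $\sigma_i$ ranges over mixed actions. Letting everyone play a security strategy shows that $\sum_i\operatorname{sec}_i(u)\le\operatorname{opt}(u)$.

A permutation $\pi$ of $N$ acts on vectors and games by giving player $\pi(i)$ the role of player $i$. A *rule* $\varphi$ assigns a vector in $\mathbb R^n$ to each normal-form game. We call it *fair* if, for all $u$, $i$ and $\pi$,
$$
\varphi(u)[N]=\operatorname{opt}(u),\qquad \varphi_i(u)\ge\operatorname{sec}_i(u),\qquad \varphi(\pi u)=\pi\varphi(u).
$$
The HS value is a fair rule (Kohlberg and Neyman, 2021).

### 2.2 Stochastic Games and Generalized Bellman Equations

A stochastic game $G$ has a finite state set $X$, finite action sets $A_i(x)$, transition probabilities $P(x,a,y)$, expected rewards $R(x,a)\in\mathbb R^n$, and a discount factor $\gamma\in(0,1)$. For $V:X\to\mathbb R^n$, the *one-step game* at $x$ is
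$$
H_x(V)(a)=R(x,a)+\gamma\sum_yP(x,a,y)V(y).
$$
The *Bellman equation* of a rule $\varphi$ is
$$
V(x)=\varphi(H_x(V))\qquad\text{for all }x\in X. \tag{1}
$$

The quantity $\operatorname{opt}(H_x(V))$ depends on $V$ only through the totals $V(\cdot)[N]$, and $\operatorname{sec}_i(H_x(V))$ depends on it only through $V_i$. Each defines a monotone $\gamma$-contraction of $\mathbb R^X$ (Shapley, 1953). Their fixed points are the cooperative optimum $V^{\rm coop}$ and the security value $V_i^{\rm sec}$.

**Lemma 2.1.** *If $\varphi$ is fair, every solution of (1) satisfies $V(x)[N]=V^{\rm coop}(x)$ and $V_i(x)\ge V_i^{\rm sec}(x)$.*

*Proof.* The totals are a fixed point of the first contraction. The function $V_i$ dominates its image under the second. By monotonicity it dominates all further iterates, and hence their limit. ∎

### 2.3 Axioms

Fix $n$ and $\gamma$. A *value* $\zeta$ assigns a function $\zeta G:X\to\mathbb R^n$ to each $n$-player stochastic game $G$ with discount factor $\gamma$.

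**Definition 1 (Admissible values).** A value is *admissible* if it satisfies the following for all $G$ and $x$.

- *Efficiency:* $\zeta G(x)[N]=V^{\rm coop}(x)$.
- *Individual rationality:* $(\zeta G)_i(x)\ge V_i^{\rm sec}(x)$ for all $i$.
- *Anonymity:* $\zeta(\pi G)(x)=\pi(\zeta G(x))$ for all $\pi$.
- *Continuity:* with states, actions and transitions fixed, $\zeta G$ is continuous in $R$.
- *Markov Consistency:* $\zeta G$ solves (1) for some rule $\varphi$ that does not depend on $G$.

Since $\varphi$ is unrestricted, the last axiom says only that the value at a state is determined by the one-step game there. Anonymity is stronger than the symmetry axiom of Chen et al., but HS-S and the HS rule both satisfy it. We do not assume additivity, the null-player axiom or balanced threats.

## 3 Impossibility of Admissible Values

### 3.1 Main Results

Put
$$
\gamma_n=\frac{n}{2(n-1)}=\frac12+\frac1{2(n-1)},\qquad
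\bar\gamma_n=\begin{cases}\dfrac12+\dfrac1{2\lceil n/2\rceil}&\text{if }3\le n<5000,\\[2mm] \gamma_n&\text{if }n\ge5000.\end{cases}
$$
Note that $\bar\gamma_3=\gamma_3=3/4$.

**Theorem 3.1 (Threshold for admissible values).** *Let $n\ge3$. An admissible value exists if $\gamma<\gamma_n$, and none exists if $\gamma\ge\bar\gamma_n$. In particular:*

1. *if $\gamma\ge3/4$, there is no admissible value for any $n\ge3$;*
2. *if $n=3$ or $n\ge5000$, an admissible value exists if and only if $\gamma<n/(2(n-1))$;*
3. *admissible values exist for all $n$ if and only if $\gamma\le1/2$.*

Existence is Proposition 4.1. Nonexistence follows by combining Proposition 3.3 with the next theorem.

**Theorem 3.2 (Every fair rule has multiple solutions).** *Let $n\ge3$ and $\gamma\ge\bar\gamma_n$. For every fair rule, there is a stochastic game with zero-sum rewards and discount factor $\gamma$ in which (1) has two distinct solutions.*

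Thus no fair rule has a Bellman operator that is always a contraction, whatever metric is used. Nor can its value iteration always converge to a limit that is independent of the initialization.

### 3.2 Continuity Forces Uniqueness

An admissible value need only select one solution of (1) in each game. We first show that a continuous selection is impossible unless there is nothing to choose. We use Brouwer's invariance of domain: a continuous injection from $\mathbb R^d$ to $\mathbb R^d$ has open image (Hatcher, 2002, Theorem 2B.3).

**Proposition 3.3.** *Let $\zeta$ be admissible, with rule $\varphi$. Then $\varphi$ is fair, and $\zeta G$ is the only solution of (1) in every game $G$.*

*Proof.* Given $u$, consider the stochastic game that plays $u$ once and then enters an absorbing state with zero rewards. Efficiency and individual rationality give the absorbing state the value $0$. The initial state therefore has value $\varphi(u)$. The axioms on $\zeta$ now show that $\varphi$ is fair and continuous.

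Fix $X$, the action sets and $P$. Let $E$ be the Euclidean space of reward arrays, and let $G_R$ be the game with rewards $R\in E$. Define continuous maps $\sigma,F:E\to E$ by
$$
\begin{aligned}
\sigma(R)(x,a)&=R(x,a)+\gamma\sum_yP(x,a,y)\,\zeta G_R(y),\\
F(Q)(x,a)&=Q(x,a)-\gamma\sum_yP(x,a,y)\,\varphi(Q(y,\cdot)).
\end{aligned}
$$
Markov Consistency says that $\varphi(\sigma(R)(y,\cdot))=\zeta G_R(y)$, so $F\circ\sigma$ is the identity. Hence $\sigma$ is injective and its image is open. The image also equals $\{Q:\sigma(F(Q))=Q\}$, which is closed. Since $E$ is connected, $\sigma$ is onto, and so $F=\sigma^{-1}$.

Let $V$ be any solution of (1) in $G_R$, and put $Q(x,\cdot)=H_x(V)$. Then $F(Q)=R$, so $Q=\sigma(R)$. Therefore $V(x)=\varphi(Q(x,\cdot))=\zeta G_R(x)$. ∎

### 3.3 A Three-Player Example

The following game illustrates the mechanism. It has two solutions under every fair rule that ignores the names of actions, including HS. The general proof does not use it.

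**Example 1.** Let $n=3$ and $\gamma\ge3/4$. Put $y^k=\frac23\mathbf 1_N-2e_k\in Z$. Each player names a player, and $J_k(a)$ denotes the set of those who name $k$. Define
$$
\kappa_i(a)=\begin{cases}y_i^{a_i}&\text{if all name the same player},\\ y_i^{a_i}-1/|J_{a_i}(a)|&\text{otherwise},\end{cases}
\qquad u(a)=\kappa(a)-\tfrac13\kappa(a)[N]\,\mathbf 1_N.
$$
In the first case $\kappa(a)[N]=0$, and in the second $\kappa(a)[N]\le2-2=0$. Hence $u\ge\kappa$. The game $u$ is zero-sum and is invariant under permuting players and names together, so $\varphi(u)=0$.

The stochastic game has six states $(k,\epsilon)$, with $k\in N$ and $\epsilon\in\{+,-\}$, and an absorbing state with zero rewards. At $(k,\epsilon)$, play proceeds as follows.

| $J_k(a)$ | Reward | Next state |
|---|---|---|
| $\{i\}$ | $u(a)-\gamma y^i$ | $(i,-\epsilon)$ |
| $N\setminus\{j\}$ | $u(a)$ | $(j,\epsilon)$ |
| $\emptyset$ or $N$ | $u(a)$ | absorbing |

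Let $V(k,+)=y^k$, and let $V=0$ elsewhere. At $(k,-)$ the one-step game is $u$, whose value is $0$.

At $(k,+)$, suppose player $i$ names $k$. If she is alone in doing so, she receives $u_i+4\gamma/3\ge u_i+1$. If one other player joins her, she receives $u_i+2\gamma/3\ge u_i+1/2$. If both join her, she receives $y_i^k$. In all cases she secures $y_i^k$. These guarantees sum to zero, so the value of the one-step game is $y^k$.

Thus $V$ solves (1). Exchanging $+$ and $-$ gives a second solution.

### 3.4 From Amplification to Multiple Solutions

Fix a fair rule $\varphi$. Fix also *costs* $c_s=c_{n-s}\ge1$ for $0<s<n$, and set $c_0=c_n=0$. Put $b_\emptyset=b_N=0$, and for all other $J$ put
$$
b_J=\frac{\mathbf 1_J}{|J|}-\frac{\mathbf 1_{N\setminus J}}{n-|J|}.
$$
This vector transfers one unit to $J$ from its complement.

**Definition 2 (Steps and responses).** A *step* is a pair $(u,u')$ of zero-sum games on the same action sets such that, for each profile $a$, there is a set $J$ with $u'(a)-u(a)=c_{|J|}b_J$. Its *response* is $\varphi(u')-\varphi(u)\in Z$.

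Reversing a step, or permuting its players, gives another step. Let $\mathcal S$ be a finite nonempty set of steps closed under both operations, and let $D$ be its set of responses. Then $D$ is invariant under negation and, by anonymity, under permutations. For $0<s<n$, define
$$
\Delta_s=\max\{d[J]:d\in D,\ |J|=s\}.
$$
We have $\Delta_s=\Delta_{n-s}\ge0$, and enlarging $\mathcal S$ cannot decrease these numbers.

**Lemma 3.4 (Feedback).** *If $\gamma\Delta_s\ge c_s$ for all $0<s<n$, then (1) has two solutions in some game with zero-sum rewards and discount factor $\gamma$.*

*Proof.* Let $|J|=s$ with $0<s<n$, and choose $d\in D$ with $d[J]=\Delta_s$. Averaging $d$ over the permutations that preserve $J$ gives $\Delta_sb_J\in\operatorname{conv}D$. Since $0\in\operatorname{conv}D$, the hypothesis yields
$$
c_{|J|}b_J\in\gamma\operatorname{conv}D\qquad\text{for all }J\subseteq N.
$$

Take $X=\mathcal S$. A state $x=(u_x,u'_x)$ has the action sets of $u_x$, and we denote its response by $d_x$. By the inclusion above, we can choose probability vectors $P(x,a,\cdot)$ with
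$$
\gamma\sum_yP(x,a,y)\,d_y=u'_x(a)-u_x(a).
$$
Put $V(x)=\varphi(u_x)$ and $V'(x)=\varphi(u'_x)$, and define
$$
R(x,a)=u_x(a)-\gamma\sum_yP(x,a,y)V(y)\in Z.
$$
Then $H_x(V)=u_x$ and $H_x(V')=u'_x$, so both $V$ and $V'$ solve (1). They differ because $\Delta_1>0$. ∎

### 3.5 Claim Trees

It remains to force large responses from a rule about which we know almost nothing. We do so by building chains of games in which the players can secure conflicting claims.

**Definition 3 (Claim trees).** A *claim tree* is a finite rooted tree together with, for each player $i$, a nonempty set $A_i$ of nodes and *claims* $g_i:A_i\to\mathbb R$. For a profile $a\in\prod_iA_i$ and an edge $e$, let $J_e(a)$ be the set of players $i$ whose path from the root to $a_i$ uses $e$. The tree is *affordable* if, for every $a$,
$$
\sum_ig_i(a_i)\le\operatorname{cost}(a):=\sum_ec_{|J_e(a)|}.
$$

**Lemma 3.5 (Realization).** *An affordable claim tree determines finitely many steps. If $\mathcal S$ contains them, there are vectors $f^\nu\in Z$, one for each node $\nu$, such that*

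1. *$f_i^\nu\ge g_i(\nu)$ whenever $\nu\in A_i$;*
2. *$|f^\nu[J]-f^\mu[J]|\le\Delta_{|J|}$ for adjacent nodes $\nu,\mu$ and all nonempty $J\subsetneq N$.*

*Proof.* Let $h^\nu(a)$ be the sum of $c_{|J_e(a)|}b_{J_e(a)}$ over the edges $e$ from the root to $\nu$. Put $\kappa_i(a)=g_i(a_i)-h_i^{a_i}(a)$. Grouping terms by edge gives
$$
\sum_ih_i^{a_i}(a)=\sum_ec_{|J_e(a)|}\,b_{J_e(a)}[J_e(a)]=\operatorname{cost}(a).
$$
Hence $\kappa(a)[N]\le0$. Define zero-sum games on $\prod_iA_i$ by
$$
u^\nu(a)=\kappa(a)-\frac{\kappa(a)[N]}{n}\mathbf 1_N+h^\nu(a).
$$
The games at adjacent nodes form a step. If player $i$ plays the action $\nu$ in the game $u^\nu$, she receives at least $\kappa_i(a)+h_i^\nu(a)=g_i(\nu)$, whatever the others do. The vectors $f^\nu=\varphi(u^\nu)$ therefore have both properties. ∎

We use only finitely many claim trees for each $n$. From now on, $\mathcal S$ is taken to contain the steps of all of them.

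**Lemma 3.6 (Covering gaps force amplification).** *Let $\mathcal F$ be a family of $m$-element subsets of $T\subseteq N$, with every member of $T$ lying in the same positive number of sets. Suppose that at least $\tau\ge2$ sets of $\mathcal F$ are needed to cover $T$. Then $\Delta_m\ge\tau m/|T|$.*

*Proof.* Take a star with root $o$ and one leaf for each $S\in\mathcal F$. A player in $T$ may choose any leaf that contains her, and she claims $\tau/|T|$ there. Every other player must choose $o$ and claims $0$.

In any profile the chosen leaves cover $T$. At least $\tau$ edges therefore carry nonempty proper sets of players, so the cost is at least $\tau$. The claims sum to $\tau$, so the tree is affordable.

By Lemma 3.5, $f_i^o\ge0$ outside $T$, and hence $f^o[T]\le0$. Averaging over $\mathcal F$ gives a set $S\in\mathcal F$ with $f^o[S]\le0$. At the leaf $S$ we have $f^S[S]\ge\tau m/|T|$, and the claim follows. ∎

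*Proof of Theorem 3.2.* Let $q=\lceil n/2\rceil$, and suppose that $\gamma\ge\frac12+\frac1{2q}=\frac{q+1}{2q}$. Take $c_s=1$ for $0<s<n$. For $q\le m\le n-1$, apply Lemma 3.6 with $\tau=2$ to all $m$-element subsets of a set of $m+1$ players. This gives
$$
\Delta_{n-m}=\Delta_m\ge\frac{2m}{m+1}\ge\frac{2q}{q+1}\ge\frac1\gamma .
$$
Every size $0<s<n$ is of the form $m$ or $n-m$, so Lemma 3.4 applies. This proves the theorem for $n<5000$. Appendix A uses different costs and deeper trees to reach $\gamma_n$ when $n\ge5000$. ∎

*Remark 1.* The proof evaluates $\varphi$ only on zero-sum games. In these games, the payoff vector of any Nash, correlated or coarse correlated equilibrium is efficient and individually rational. Theorem 3.2 therefore also covers every anonymous selection of such equilibrium payoffs.

## 4 Values That Remain Possible

### 4.1 Below the Threshold

The *equal-surplus rule* is
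$$
\mathrm{ES}_i(u)=\operatorname{sec}_i(u)+\frac1n\Big(\operatorname{opt}(u)-\sum_j\operatorname{sec}_j(u)\Big).
$$
It is fair and continuous.

**Proposition 4.1.** *If $\gamma<\gamma_n$, the Bellman equation of $\mathrm{ES}$ has a unique solution in every game, and these solutions form an admissible value.*

*Proof.* Suppose that $u'-u$ takes values in $Z$ and has entries of absolute value at most $\varepsilon$. Then $\operatorname{opt}(u')=\operatorname{opt}(u)$, and each $\delta_i=\operatorname{sec}_i(u')-\operatorname{sec}_i(u)$ satisfies $|\delta_i|\le\varepsilon$. Hence
$$
|\mathrm{ES}_i(u')-\mathrm{ES}_i(u)|=\Big|\frac{n-1}{n}\delta_i-\frac1n\sum_{j\ne i}\delta_j\Big|\le\frac{\varepsilon}{\gamma_n}.
$$

By Lemma 2.1, every solution has the form $V=\frac1nV^{\rm coop}\mathbf 1_N+Y$ with $Y\in Z^X$. The Bellman operator preserves this form. By the estimate above, it acts on $Y$ as a sup-norm contraction with modulus $\gamma/\gamma_n<1$. The solution therefore exists and is unique.

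This contraction depends continuously on $R$ and has a uniform modulus, so its fixed point is continuous in $R$. Anonymity follows from uniqueness. Lemma 2.1 gives efficiency and individual rationality. ∎

For $n=3$ and $n\ge5000$, then, no fair rule tolerates a larger discount factor than this elementary one.

### 4.2 Independence of the Axioms

**Proposition 4.2.** *For all $n$ and $\gamma$, any four of the five axioms are satisfied by some value.*

*Proof.* Four of the cases follow directly from the definitions.

| Axiom dropped | Value of player $i$ | Rule |
|---|---|---|
| Efficiency | $V_i^{\rm sec}$ | $\operatorname{sec}_i$ |
| Individual rationality | $V^{\rm coop}/n$ | $\operatorname{opt}/n$ |
| Anonymity | $V_i^{\rm sec}$ for $i\ge2$; the rest of $V^{\rm coop}$ for $i=1$ | $\operatorname{sec}_i$ for $i\ge2$; the rest of $\operatorname{opt}$ for $i=1$ |
| Markov Consistency | $V_i^{\rm sec}+\frac1n\big(V^{\rm coop}-\sum_jV_j^{\rm sec}\big)$ | not required |

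To drop continuity, we adapt the existence argument of Chen et al. Let $B=\max_{i,x,a}|R_i(x,a)|/(1-\gamma)$. Let $K$ be the set of functions $V$ that are fixed by every permutation fixing $G$ and satisfy $V_i(x)\ge-B$ and $V(x)[N]\le nB$ for all $i$ and $x$. This set is compact and convex, and it contains $0$. Since ES is fair, its Bellman operator maps $K$ into itself. Brouwer's fixed-point theorem gives a solution in $K$.

Choose such a solution for one game in each orbit of the player permutations, and extend it to the orbit by anonymity. The invariance built into $K$ makes the extension well defined. Lemma 2.1 supplies efficiency and individual rationality. ∎

### 4.3 Multi-Step Lookahead

Chen et al. suggest replacing the one-step game by a longer one. Let $H_x^{(k)}(V)$ be the normal form of the game that starts at $x$, runs for $k$ stages, and ends with the payoff $\gamma^kV(y)$ at the state $y$ reached. In this subsection we identify normal-form games that differ only in the names of strategies. Call a value *$k$-admissible* if it satisfies Definition 1 with $H_x^{(k)}$ in place of $H_x$.

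**Corollary 4.3.** *For $n\ge3$, a $k$-admissible value exists if $\gamma^k<\gamma_n$, and none exists if $\gamma^k\ge\bar\gamma_n$. Such values exist for all $n$ if and only if $k\ge\ln2/\ln(1/\gamma)$.*

*Proof.* By backward induction, $\operatorname{opt}(H_x^{(k)}(V))$ and $\operatorname{sec}_i(H_x^{(k)}(V))$ are given by the $k$-th iterates of the contractions in Section 2.2. The proofs of Lemma 2.1 and Proposition 4.1 therefore apply with $\gamma^k$ in place of $\gamma$. This gives existence.

Conversely, let $\zeta$ be $k$-admissible, and let $G$ be a game with discount factor $\gamma^k$. Form a game $G'$ with discount factor $\gamma$ by delaying each transition through $k-1$ waiting states, which have zero rewards and offer no choices. At each original state, the $k$-step game of $G'$ is the one-step game of $G$. The cooperative optima and security values also agree there. Hence $G\mapsto(\zeta G')|_X$ is admissible at discount factor $\gamma^k$, and Theorem 3.1 gives $\gamma^k<\bar\gamma_n$. ∎

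To serve any number of players, a recursive value must therefore look ahead over at least half of the discounted future. This takes $7$ stages when $\gamma=0.9$ and $69$ stages when $\gamma=0.99$.

## 5 Conclusion and Future Work

The two-player Coco value is fair, continuous and recursive. With three or more patient players, no choice of stage rule recovers this combination. One must give up recursion, as HS-S does, accept discontinuities, as any selection from Coco-S must, or weaken fairness.

Two questions remain open. The first is whether $n/(2(n-1))$ is also the exact threshold for $4\le n<5000$; we have not optimized the constant $5000$. The second concerns the null-player axiom, which the equal-surplus rule violates. Adding it preserves our impossibility results, but we do not know whether some positive discount factor would then work for all $n$.

## References

- Y. Chen, J. Richley, D. Perez-Lavin, J. Singh Syal, S. Kia and A. Kuhnle (2026). Learning strategic value and cooperation in multi-player stochastic games through side payments. arXiv:2303.05307, version of May 2026.
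- C. Daskalakis, N. Golowich and K. Zhang (2022). The complexity of Markov equilibrium in stochastic games. arXiv:2204.03991.
- T. Driessen and Y. Funaki (1991). Coincidence of and collinearity between game theoretic solutions. *OR Spektrum* 13.
- K. S. Evdokimov (2026). Multiplicity and uniqueness of stationary expected payoffs in coalitional bargaining. arXiv:2611.00542.
- A. Greenwald and K. Hall (2003). Correlated Q-learning. *ICML*.
- J. C. Harsanyi (1963). A simplified bargaining model for the n-person cooperative game. *International Economic Review* 4.
- A. Hatcher (2002). *Algebraic Topology*. Cambridge University Press.
- J. Hu and M. P. Wellman (2003). Nash Q-learning for general-sum stochastic games. *JMLR* 4.
- Y. Jin, V. Muthukumar and A. Sidford (2022). The complexity of infinite-horizon general-sum stochastic games. arXiv:2204.04186.
- A. Kalai and E. Kalai (2013). Cooperation in strategic games revisited. *Quarterly Journal of Economics* 128.
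- E. Kohlberg and J.-F. Mertens (1986). On the strategic stability of equilibria. *Econometrica* 54.
- E. Kohlberg and A. Neyman (2021). Cooperative strategic games. *Theoretical Economics* 16.
- M. L. Littman and C. Szepesvári (1996). A generalized reinforcement-learning model: convergence and applications. *ICML*.
- L. Petrosjan and G. Zaccour (2003). Time-consistent Shapley value allocation of pollution cost reduction. *Journal of Economic Dynamics and Control* 27.
- L. S. Shapley (1953). Stochastic games. *PNAS* 39.
- L. S. Shapley (1967). On balanced sets and cores. *Naval Research Logistics Quarterly* 14.
- E. Sodomka, E. Hilliard, M. Littman and A. Greenwald (2013). Coco-Q: learning in stochastic games with side payments. *ICML*.
- V. V. Vazirani (2001). *Approximation Algorithms*. Springer.
- M. Zinkevich, A. Greenwald and M. L. Littman (2005). Cyclic equilibria in Markov games. *NIPS*.

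## Appendix A: The Exact Threshold for Large $n$

We complete the proof of Theorem 3.2. Let $n\ge5000$ and $\gamma\ge\gamma_n$. Use the costs
$$
c_1=1,\qquad c_s=1+\frac{s-2}{120}\quad(2\le s\le8),\qquad c_s=\frac{21}{20}\quad(8\le s\le n/2),
$$
extended by $c_{n-s}=c_s$. Then $c_s\ge c_k$ whenever $k\le s\le n-k$.

Lemma 3.6, applied to all $(n-1)$-element subsets of $N$, gives $\Delta_1=\Delta_{n-1}\ge1/\gamma_n$. Hence $\gamma\Delta_1\ge c_1$. Since $\gamma>1/2$, Lemma 3.4 will apply once we show that
$$
\Delta_s\ge2c_s\qquad\text{for }2\le s\le n/2. \tag{2}
$$

We use the comparison
$$
\Delta_t\ge\frac{n-t}{n-s}\,\Delta_s\qquad\text{for }0<s\le t<n. \tag{3}
$$
To prove it, take $d\in D$ and $|J|=s$ with $d[J]=\Delta_s$. The remaining $n-s$ coordinates of $d$ sum to $-\Delta_s$. Adding to $J$ the players with the $t-s$ largest of them gives (3).

### A.1 Coalitions of Size at Least Eight

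We use a standard integrality-gap instance for set cover (Vazirani, 2001, Chapter 13). Let $8\le s\le n/2$ and $t=\lfloor s/8\rfloor$. Since $15t\le n$, we can take $T$ to be the union of $15$ disjoint groups of $t$ players, indexed by the nonzero vectors $v\in\mathbb F_2^4$. For each nonzero $w\in\mathbb F_2^4$, let $S_w$ be the union of the groups with $w\cdot v=1$.

Each $S_w$ has $8t$ members, and each member of $T$ lies in eight of these sets. Any three vectors $w$ are orthogonal to a common nonzero $v$, so a cover of $T$ needs at least four sets. Lemma 3.6 gives $\Delta_{8t}\ge32/15$. Since $s-8t\le7$ and $n-8t\ge n/2$, inequality (3) yields
$$
\Delta_s\ge\frac{32}{15}\Big(1-\frac{14}{n}\Big)\ge\frac{21}{10}=2c_s.
$$

### A.2 Coalitions of Size Two to Seven

Fix $2\le k\le7$, and put
$$
C=120c_k+3=121+k\le128,\qquad \alpha=\frac{C-2}{k}\ge18.
$$

**The tree.** For each $k$-element set $J\subseteq N$, attach to the root $o$ a path of $60$ edges ending at a node $B_J$. Attach to $B_J$ one leaf $(J,j)$ for each $j\notin J$. We call this path and its leaves *branch $J$*. Every player may choose any leaf. The vector of claims at $(J,j)$ is
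$$
g(J,j)=\frac Cn\mathbf 1_N-\alpha\mathbf 1_J-2e_j\in Z.
$$

**Affordability.** Say that a player $i$ who chooses $(J,j)$ pays a *penalty* of $\alpha$ if $i\in J$, and of $2$ if $i=j$. The claims in any profile sum to $C$ minus the total penalty. We must therefore show that cost plus penalties is at least $C$.

Suppose first that everyone uses the same branch $J$. The members of $J$ pay $k\alpha=C-2$. If everyone uses the same leaf $(J,j)$, then $j$ pays $2$. Otherwise at least two leaf edges are used, and they cost at least $2$ together.

Now suppose that at least two branches are used. Every used edge then carries a proper subset of $N$ and costs at least $1$. There are three cases.

1. *At least three branches are used, or someone pays $\alpha$.* The total is at least $\min(183,\,122+18)>C$.

2. *Exactly two branches are used, nobody pays $\alpha$, and either at least three leaves are used or someone pays $2$.* Call the branches $J$ and $J'$. The members of $J$ use branch $J'$, and conversely. Each path therefore carries between $k$ and $n-k$ players, and the two paths cost at least $120c_k$. Leaf edges and penalties add at least $3$, so the total is at least $C$.

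3. *Exactly two leaves are used and nobody pays a penalty.* Each leaf is avoided by at least $k+1$ players, so each carries between $k+1$ and $n-k-1$ players. The cost is at least $122c_{k+1}\ge120c_k+1+2=C$.

The tree is therefore affordable.

**The forced response.** Apply Lemma 3.5. At a leaf, $f^{(J,j)}\ge g(J,j)$ and both vectors lie in $Z$, so they are equal.

Let $J$ consist of $k$ players with the largest coordinates of $f^o$. Then $f^o[J]\ge0$, so the vector $f=f^{B_J}$ satisfies $f[J]\ge-60\Delta_k$. For $i\in J$ and $j\notin J$, comparison with the leaf $(J,j)$ gives
$$
f_i+f_j\le\frac{2C}{n}-\alpha-2+\Delta_2.
$$
The average of the left side over all such $i$ and $j$ is $\big(\frac1k-\frac1{n-k}\big)f[J]$. Multiplying by $k$ and rearranging, we obtain
$$
60\,\frac{n-2k}{n-k}\,\Delta_k+k\Delta_2\ \ge\ 120c_k+2k+1-\frac{2kC}{n}. \tag{4}
$$

By (3), the left side of (4) is at most
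$$
\frac{60(n-2k)+k(n-2)}{n-k}\,\Delta_k\le(60+k)\Delta_k.
$$
For the right side, note that $2kC/n\le1792/5000<5/12$ and $2k(c_k-1)\le7/12$. The right side is therefore at least $120c_k+2kc_k=2c_k(60+k)$. Hence $\Delta_k\ge2c_k$.

This proves (2), and with it Theorems 3.2 and 3.1. ∎
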